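# On Testing and Learning Quantum Junta Channels in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an $n$-qubit channel a *hidden $k$-junta* if it acts on only $k$ qubits after some unknown global change of basis. Equivalently, it has a noiseless tensor factor of $n-k$ qubits. We prove three results.

1. Among unital channels, hidden $k$-juntas can be tested, and learned up to the change of basis, with $\mathrm{poly}(2^k/\varepsilon)$ queries, independently of $n$. At least $2^{\Omega(k)}$ queries are needed. Without unitality, $\Omega(2^{n/2})$ are needed already for $k=2$.
2. Suppose the adjoint channel can also be queried. Then all basis-independent subclasses of a class of unital channels are testable with $O(1)$ queries if and only if, for every $\eta$, the class is $\eta$-approximated by hidden juntas of some size $k(\eta)$.
3. Without the adjoint there is a threshold: the rate $k(\eta)=o(1/\eta)$ suffices, and no rate $\omega(1/\eta)$ does.

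## 1 Introduction

Describing an unknown $n$-qubit channel takes exponentially many uses of it. One therefore wants to know which of its properties can be checked with a number of uses that does not grow with $n$. Montanaro and de Wolf [MdW16] pointed out how little was known about testing channels. Bao and Yao [BY23] showed that being a $k$-junta, that is, acting on at most $k$ qubits, is such a property. Its query complexity has since been determined [BGY26].

Being a junta depends on how the system is divided into qubits. To protect information, it is enough that *some* tensor factor escapes the noise, however that factor is spread over the physical qubits [KLV00]. For a channel $\Theta$ and a unitary $U$, write $\Theta^U(X)=U\Theta(U^*XU)U^*$. A **hidden $k$-junta** is a channel $(\Psi\otimes\mathrm{id})^U$, where $\Psi$ acts on $k$ qubits and $U$ is any $n$-qubit unitary.

Influences do not reveal this structure, since a generic $U$ spreads the noise over all qubits, and $U$ is far too large to learn. The problem is also specific to noisy channels. Every unitary channel is $O(2^{-k/2})$-close to a hidden $k$-junta, as one sees by sorting its eigenvalues into $2^k$ equal groups.

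A query applies the unknown channel $\Phi$ once, with no access to its environment. Algorithms may be adaptive and use ancillas, and they must succeed with probability $9/10$. We count only queries. Unless stated otherwise, distance means the Bures distance $B$ between Choi states, which dominates the distance $D$ of [BY23]. A channel is *unital* if $\Phi(I)=I$. This includes Pauli noise, dephasing and all mixtures of unitaries.

**Theorem 1 (Testing and Learning Hidden Juntas).** *There are a constant $c>0$ and an algorithm that makes $\mathrm{poly}(2^k/\varepsilon)$ queries to a unital channel $\Phi$ and, with probability at least $9/10$, behaves as follows. It accepts if $\Phi$ is within $c\varepsilon^{48}/k$ of a unital hidden $k$-junta. If it accepts, it outputs a $k$-qubit channel $\Psi$ with $B(\Phi,(\Psi\otimes\mathrm{id})^U)<\varepsilon$ for some $U$.*

The exponential dependence on $k$, the unitality, and the factor $1/k$ in the tolerance are all necessary.

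**Theorem 2 (Lower Bounds).** *Call a channel far if its $D$-distance from every hidden $k$-junta is at least $\varepsilon_0=10^{-3}$.*

1. *If $q$ queries distinguish unital hidden $k$-juntas from far unital channels for every $n$, then $q=\Omega(2^{k/8})$.*
2. *Without unitality, distinguishing hidden $k$-juntas from far channels takes $\Omega(2^{n/2})$ queries for all $2\le k\le n-3$.*
3. *For large $k$ and $n\ge2k^2$, distinguishing unital channels within $20/k$ of a unital hidden $k$-junta from far unital channels takes $2^{\Omega(n/k)}$ queries.*

Our last result shows that juntas govern basis-independent testing in general. A *class* is a set of unital channels, on any numbers of qubits, that is closed under $\Phi\mapsto\Phi^U$. It is *testable* if for each $\varepsilon$ there is a $q$ such that, for each $n$, some $q$-query algorithm distinguishes its members from unital channels $\varepsilon$-far from it. It is *fully testable* if all its subclasses are testable.

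For a class $\mathcal F$, let $k_{\mathcal F}(\eta)\in\{1,2,\dots,\infty\}$ be the least $k$ such that every member on more than $k$ qubits is within $\eta$ of a unital hidden $k$-junta. The adjoint $\Phi^*$ of a unital channel is again a channel, and it is the inverse when $\Phi$ is unitary.

**Theorem 3 (Fully Testable Classes).**

1. *With queries to $\Phi$ and $\Phi^*$, a class $\mathcal F$ is fully testable if and only if $k_{\mathcal F}(\eta)<\infty$ for all $\eta>0$.*
2. *With queries to $\Phi$ alone, $\mathcal F$ is fully testable if $k_{\mathcal F}(\eta)=o(1/\eta)$ as $\eta\to0$.*
3. *For every $\kappa(\eta)=\omega(1/\eta)$, some class with $k_{\mathcal F}(\eta)\le\kappa(\eta)$ for all small $\eta$ is not testable with queries to $\Phi$ alone.*

**Contributions.**

1. We test and learn juntas in an arbitrary unknown basis, and show that at small constant distance the testing complexity for unital channels is $2^{\Theta(k)}$. We know of no earlier bound independent of $n$.
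2. We characterize the fully testable classes when the adjoint is available, and locate the approximation rate at which it becomes necessary.

**Organization.** Section 2 fixes notation, and Section 3 develops couplings of channels. Section 4 contains the algorithm and the lower bounds. Section 5 proves Theorem 3, and Section 6 concludes. The remaining proofs are in the appendices.

### 1.1 Related Work

Quantum junta testers were given for Boolean functions in [AS07], for unitaries in [Wan11, CNY23], and for channels in [BY23]. Tolerant versions appear in [BLY+25], and channel testing in an average-case distance is studied in [RAS+24]. The junta testers all rely on the given division into qubits. Noiseless subsystems can be computed from a full description of the channel [CK06]. The nearest classical analogue of Theorem 1 is the test of De, Mossel and Neeman [DMN19] for functions that depend on $k$ unknown directions.

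| Testing at small constant distance | Queries | Source |
|---|---|---|
| Known basis | $\Theta(k/\log k)$ | [BGY26] |
| Unknown basis, unital | $2^{\Theta(k)}$ | this work |
| Unknown basis, unital, tolerance $20/k$ | $2^{\Omega(n/k)}$ | this work |
| Unknown basis, general | $2^{\Theta(n)}$ | this work |

Theorem 3(1) parallels the theorem of Newman and Sohler [NS13] that every property of hyperfinite graphs is testable. It also parallels Jung's characterization of hyperfinite von Neumann algebras by uniqueness of embeddings [Jun07]. Its converse direction adapts Alon's compactness argument for bounded-degree graphs (see [Lov12]). Peng and Wu [PW26] prove an analogue of our Lemma 9 for quantum algorithms on graphs. A different exponential advantage of inverse access for channels appears in [AYI+26].

### 1.2 Techniques

#### 1.2.1 Testing and Learning

We apply $\Phi$ a random number of times to half of a maximally entangled state. For a hidden junta, the resulting state has entropy at most $2k$ bits. After $O(k)$ steps it therefore almost commutes with the Kraus operators, as in the entropy criterion for random walks [KV83].

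This state lives in a small but unknown subspace. The random purification channel of Tang, Wright and Zhandry [TWZ25] attaches a small known register to that subspace, which lets us do tomography of $\Phi$ inside it. From the data we find an approximate intertwiner between $\Phi$ and a $k$-qubit channel. Gaussian polar rounding, as in [BKS16], then shows that a suitable change of basis exists.

#### 1.2.2 Lower Bounds and Testable Classes

Averaged over bases, a $q$-query algorithm sees only finitely many trace invariants. Compactness then shows that bounded juntas imitate every unital channel. Interpolation in the inverse dimension, in the spirit of [AS04, CGTvH24], gives the $2^{\Omega(k)}$ bound.

The other lower bounds hide either a qubit or a quantum expander between two random unitaries. We analyze this with the approximate twirl used in [SHH25].

## 2 Preliminary

Let $N=2^n$ and $d=2^k$, with $1\le k\le n$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The normalized trace is $\tau$, and $\|X\|_\tau^2=\tau(X^*X)$. Standard facts about channels are in [Wat18]. We use the Powers–Størmer inequality $\|P^{1/2}-Q^{1/2}\|_2^2\le\|P-Q\|_1$.

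Let $\mathcal H_N$ be the space of $N\times N$ matrices with inner product $\tau(X^*Y)$. We identify it with $\mathbb C^N\otimes\mathbb C^N$ through $X\mapsto\mathrm{vec}(X)/\sqrt N$. The identity matrix becomes the maximally entangled vector $\Omega$. On any bipartite space, channels and Kraus operators act on the first factor, and $\mathrm{Tr}_2$ traces out the second. On $\mathcal H_N$ this action is left multiplication.

The Choi state of $\Phi$ is $v(\Phi)=\Phi(\Omega\Omega^*)$. Kraus families may be padded with zeros, and any two families of one channel are then related by a unitary mixing. Define
$$D(\Phi,\Theta)=\tfrac1{\sqrt2}\|v(\Phi)-v(\Theta)\|_2,\qquad B(\Phi,\Theta)^2=\min\sum_i\|K_i-L_i\|_\tau^2,$$
where the minimum is over Kraus families $K$ of $\Phi$ and $L$ of $\Theta$. By Uhlmann's theorem, $B$ is the Bures metric on Choi states, and $D\le\frac12\|v(\Phi)-v(\Theta)\|_1\le B$. For a $k$-qubit channel $\Psi$, put
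$$B_*(\Phi,\Psi)=\min_UB\big(\Phi,(\Psi\otimes\mathrm{id})^U\big).$$

## 3 Couplings of Channels

Let $\Phi$ and $\Psi$ be unital channels on $\mathbb C^N$ and $\mathbb C^d$, with Kraus families $K$ and $A$. The *energy* of a linear map $S:\mathbb C^d\otimes\mathbb C^a\to\mathbb C^N\otimes\mathbb C^b$ is
$$\mathcal E(S)=\sum_i\|K_iS-SA_i\|_2^2=2\|S\|_2^2-2\,\mathrm{Re}\sum_i\langle SA_i,K_iS\rangle=\sum_i\|K_i^*S-SA_i^*\|_2^2.\tag{1}$$
The equalities hold because both channels are unital and trace preserving. The function $\mathcal E(S)^{1/2}$ is a seminorm, bounded by $2\|S\|_2$.

Cut $S$ into $N\times d$ blocks $S_\ell$, and let $\omega_S=\sum_\ell\mathrm{vec}(S_\ell)\mathrm{vec}(S_\ell)^*$. Its marginals are $\mathrm{Tr}_2SS^*$ and $(\mathrm{Tr}_2S^*S)^T$. Moreover,
$$\mathcal E(S)=\mathrm{Tr}(\omega_S\Delta),\qquad \Delta=2I-2\,\mathrm{Re}\sum_iK_i\otimes\bar A_i,\qquad0\preceq\Delta\preceq4I.\tag{2}$$

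A *coupling* is a state on $\mathbb C^N\otimes\mathbb C^d$ with both marginals maximally mixed. For arbitrary tuples $K,A$, let
$$\mathrm{val}(K,A)=\max_{\text{couplings }\omega}\mathrm{Re}\,\mathrm{Tr}\Big(\omega\sum_iK_i\otimes\bar A_i\Big).$$
Let $\mathrm{cost}(\Phi,\Psi)$ be the minimum of $2-2\,\mathrm{val}(K,A)$ over Kraus families. The following three lemmas are proved in Appendix A.

**Lemma 4 (Repair).** *Suppose $\omega\succeq0$ has trace at most $1$, and both its marginals are within $\gamma\le1$ of maximally mixed in trace norm. Then $\omega$ is within $O(\sqrt\gamma)$ of a coupling in trace norm.*

**Lemma 5 (Rounding).** *For unital $\Phi$ and $\Psi$,*
$$\mathrm{cost}(\Phi,\Psi)^{1/2}\le B_*(\Phi,\Psi)\le5\max\big\{\mathrm{cost}(\Phi,\Psi)^{1/6},\ (d^2/N)^{1/10}\big\}.$$

The *$T$-moments* of a tuple $K$ are the numbers $\tau(w(K))$, where $w$ ranges over the words of length at most $T$ in the $K_i$ and $K_i^*$.

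**Lemma 6 (Moments Determine the Value).** *For all $r,d$ and $\gamma>0$ there are $T$ and $\delta>0$ with the following property. Let $K,K'$ be $r$-tuples of contractions, possibly of different sizes, whose $T$-moments differ by at most $\delta$. Then $|\mathrm{val}(K,A)-\mathrm{val}(K',A)|\le\gamma$ for every $r$-tuple $A$ of $d\times d$ contractions.*

## 4 Testing and Learning Hidden $k$-Junta Channels

### 4.1 $\mathrm{poly}(2^k/\varepsilon)$ Upper Bound

The *sketch* of a linear map $R:\mathbb C^m\to\mathcal H_N$ consists of the three matrices
$$\Gamma=R^*R,\qquad R^*\Omega\Omega^*R,\qquad J=\sum_i\mathrm{vec}(R^*K_iR)\,\mathrm{vec}(R^*K_iR)^*.$$
Here $J$ is the Choi matrix of $x\mapsto R^*\Phi(RxR^*)R$. The sizes of these matrices depend only on $m$.

> **Algorithm 1: Sketch$(\Phi,\rho,\theta,\beta)$**
>
> **Input:** oracle $\Phi$, copies of a state $\rho$ on $\mathcal H_N$, and $\theta,\beta\in(0,1)$.
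> **Output:** an estimated sketch.
>
> 1. By eigenvalue filtering, prepare copies of the state $\xi=(\rho-\theta)_+\oplus\big(1-\mathrm{Tr}(\rho-\theta)_+\big)$ on $\mathcal H_N\oplus\mathbb C$.
> 2. Convert them into copies of one random purification, with a purifying register of dimension $m=\lceil1/\theta\rceil+1$.
> 3. Estimate the sketch entry by entry, using the measurements in Appendix B.1.

**Lemma 7 (Property of Algorithm 1).** *Sketch uses $\mathrm{poly}(1/\theta,1/\beta)$ copies and queries. With probability at least $0.95$, it returns positive semidefinite matrices within $\beta$, in trace norm, of the sketch of some $R$ with $RR^*=(\rho-\theta)_+$.*

For a unital $k$-qubit channel $\Psi$ and a contraction $Z:\mathcal H_d\to\mathbb C^m$, let $Q=\sum_i\mathrm{vec}(ZA_iZ^*)\mathrm{vec}(ZA_iZ^*)^*$. Define
$$\mathrm{score}(\Psi,Z)=2\,\mathrm{Tr}(Z^*\Gamma Z)-2\|J^{1/2}Q^{1/2}\|_1+\|\mathrm{Tr}_2(Z^*\Gamma Z)-I/d\|_1.$$

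> **Algorithm 2: Hidden-Junta-Learner$(\Phi,k,\varepsilon)$**
>
> **Input:** unital oracle $\Phi$, an integer $k$, and $\varepsilon\in(0,1)$.
> **Output:** a set $\mathcal L$ of unital $k$-qubit channels.
>
> 1. If $5(d^2/N)^{1/10}\ge\varepsilon$, estimate $v(\Phi)$ within Bures distance $\varepsilon/4$ by tomography. Return all $\Psi$ whose estimated $B_*(\Phi,\Psi)$ is at most $\varepsilon/2$.
> 2. Otherwise set $\gamma=c_0\varepsilon^{12}$ for a small constant $c_0$, and set $s=\gamma^2/k$ and $\theta=\gamma^2/d^2$.
> 3. Run Sketch$(\Phi,\rho,\theta,\theta/25)$ on $\rho=s\sum_{t\ge0}(1-s)^t\,\Phi^t(\Omega\Omega^*)$.
> 4. Return all $\Psi$ for which some contraction $Z$ has estimated score at most $8\gamma$.

**Theorem 8 (Property of Algorithm 2).** *The algorithm makes $\mathrm{poly}(2^k/\varepsilon)$ queries. With probability at least $9/10$,*
$$\{\Psi:B_*(\Phi,\Psi)\le\gamma^4/k\}\ \subseteq\ \mathcal L\ \subseteq\ \{\Psi:B_*(\Phi,\Psi)<\varepsilon\},$$
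*where $\Psi$ ranges over unital $k$-qubit channels.*

The proof is in Appendix B. Theorem 1 follows: accept if $\mathcal L$ is nonempty, and output any member.

### 4.2 Lower Bounds

For a permutation $\nu\in S_{2q}$, acting on tensor factors and having $\mathrm{cyc}(\nu)$ cycles, put
$$t_\nu(\Phi)=N^{-\mathrm{cyc}(\nu)}\,\mathrm{Tr}\Big[\nu\,\Big(\sum_iK_i\otimes K_i^*\Big)^{\otimes q}\Big].$$
This is a sum of products of normalized traces of words. Hence the vector $\mathbf t(\Phi)=(t_\nu(\Phi))_\nu$ is unchanged by conjugation and by adding idle qubits.

**Lemma 9 (Invariants).** *For every $q$ there are $C_q$ and $n_0$ such that the following hold. Every unital $\Phi$ has $\|\mathbf t(\Phi)\|\le C_q$. If an algorithm makes $q$ queries to $\Phi$ and $\Phi^*$ on $n\ge n_0$ qubits, then there is a real linear functional $\varphi$ of norm at most $C_q$ such that, for every unital $\Phi$, the algorithm accepts a Haar-random conjugate of $\Phi$ with probability $\varphi(\mathbf t(\Phi))$.*

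A pair of unitaries $(W_1,W_2)$ is an *expander* if $\sum_j\|[W_j,Y]\|_\tau^2\ge\frac12\|Y-\tau(Y)I\|_\tau^2$ for all $Y$. Hastings [Has07] showed that, for a Haar-random pair, the second eigenvalue of $Y\mapsto\frac14\sum_j(W_jYW_j^*+W_j^*YW_j)$ tends to $\sqrt3/2$ in probability as the dimension grows. Since $4-2\sqrt3>\frac12$, such a pair is an expander with probability $1-o(1)$.

**Lemma 10 (Expanders Are Far).** *Let an expander of dimension at least $2d$ act on a tensor factor of $\mathbb C^N$. Suppose that all nonzero eigenvalues of $v(\Phi)$ are at least $1/6$, and that $\|[W_j,Y]\|_\tau\le14\max_i\|[K_i,Y]\|_\tau$ for $j=1,2$ and all Hermitian $Y$. Then $\Phi$ is far.*

Let $M$ be a large power of two, let $(W_1,W_2)$ be an expander of dimension $M/2$, and let $\mathsf X,\mathsf Z$ be the Pauli matrices. We use two choices of an orthonormal triple $(T_0,T_1,T_2)$ of unitaries on $\mathbb C^M$:
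$$\text{yes: }(I,\ \mathsf X\otimes I,\ \mathsf Z\otimes I),\qquad\text{no: }(I,\ \mathsf X\otimes W_1^{1/2},\ \mathsf Z\otimes W_2^{1/2}).$$
Let $\Lambda$ have Kraus operators $U'T_iU/\sqrt3$, where $U,U'$ are independent Haar unitaries.

**Lemma 11.** *Distinguishing the two cases takes $\Omega(\sqrt M)$ queries to $\Lambda$.*

For a power of two $L$, the *shift register* $\Theta_{L,M}$ acts on a clock $\mathbb C^L$ and on cells $0,\dots,L-1$, each of dimension $M$. It applies $\Lambda$ to cell $0$, moves the content of each cell $j$ to cell $j-1$, and increments the clock unitarily. Indices are taken modulo $L$. This channel is unital and costs one query to $\Lambda$.

**Lemma 12.** *In the yes case, $\Theta_{L,M}$ is within $\pi/\ell$ of a unital hidden $3\ell$-junta for every power of two $\ell\le L/4$. In the no case, it is far whenever $2^{k+2}\le M$. Both statements hold for all $U,U'$, and also after adding idle qubits.*

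Appendix C proves these four lemmas and Theorem 2.

## 5 Fully Testable Classes

With the adjoint, the tolerance no longer depends on $k$.

**Theorem 13 (Tolerant Learning with the Adjoint).** *Given queries to $\Phi$ and $\Phi^*$, one can achieve the inclusions of Theorem 8 with $(\varepsilon/7)^3$ in place of $\gamma^4/k$. The number of queries depends only on $k$ and $\varepsilon$.*

The proof is in Appendix D. In the other direction, every unital channel looks like a bounded junta.

**Corollary 14.** *For all $q$ and $\delta>0$ there is a $k$ with the following property. For every unital $\Phi$ on at least $k$ qubits, there is a unital $k$-qubit $\Psi$ such that no $q$-query algorithm distinguishes Haar-random conjugates of $\Phi$ and $\Psi\otimes\mathrm{id}$ with advantage above $\delta$, even with the adjoint.*

*Proof.* Let $X_n$ be the set of vectors $\mathbf t(\Phi)$ of unital $n$-qubit channels. These sets increase with $n$, and their union is a bounded subset of a finite-dimensional space. So $X_k$ is $(\delta/C_q)$-dense in the union for some $k\ge n_0$. Apply Lemma 9. ∎

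*Proof of Theorem 3.* **Sufficiency in (1) and (2).** Fix a subclass $\mathcal P\subseteq\mathcal F$ and $\varepsilon$. Choose $\eta\le\varepsilon/2$ that is at most the tolerance of the relevant learner at accuracy $\varepsilon/2$ and size $k=k_{\mathcal F}(\eta)$. In (1) this requires $\eta\le(\varepsilon/14)^3$. In (2) it requires $\eta\,k_{\mathcal F}(\eta)\le c_0^4(\varepsilon/2)^{48}$, which holds for small $\eta$.

For $n\le k$, use tomography. Otherwise run the learner, and accept if $B_*(\Theta,\Psi)\le\eta$ for some $\Psi\in\mathcal L$ and some $n$-qubit $\Theta\in\mathcal P$. Suppose the learner succeeds. Then members of $\mathcal P$ are accepted, and an accepted $\Phi$ is at distance less than $\varepsilon/2+\eta\le\varepsilon$ from a conjugate of $\Theta$.

**Necessity in (1).** Suppose $k_{\mathcal F}(\eta)=\infty$. Choose $\Theta_j\in\mathcal F$, on distinct numbers $n_j>j$ of qubits, at distance more than $\eta$ from all unital hidden $j$-juntas. Let $\mathcal P$ consist of their conjugates, and suppose it has $q$-query testers at distance $\eta$. Take $k$ from Corollary 14 with $\delta=0.1$, and take $j\ge k$. Then the tester for $n_j$ qubits accepts some unital hidden $k$-junta with probability at least $0.8$. That junta must be within $\eta$ of a conjugate of $\Theta_j$, a contradiction.

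**Part (3).** Let $M(L)\to\infty$ be nondecreasing, and let $\mathcal F$ consist of the conjugates of all yes instances $\Theta_{L,M(L)}$. Given $\eta$, let $\ell$ be the least power of two with $\ell\ge\pi/\eta$. By Lemma 12, members with $L\ge4\ell$ are within $\eta$ of a unital hidden $3\ell$-junta. The other members have at most $4\ell\log_2M(2\ell)$ qubits. Hence $k_{\mathcal F}(\eta)\le4\ell\log_2M(2\ell)$. This is at most $\kappa(\eta)$ for all small $\eta$ if $M$ grows slowly enough.

For large $L$, the no instances are $\varepsilon_0$-far from hidden $k_{\mathcal F}(\varepsilon_0/2)$-juntas, and hence $(\varepsilon_0/2)$-far from $\mathcal F$. By Lemma 11, testing $\mathcal F$ takes $\Omega(\sqrt{M(L)})$ queries, which is unbounded. ∎

## 6 Conclusion

For unital channels, junta structure can be tested in an unknown basis at a cost independent of the system size, and approximation by hidden juntas determines which classes are fully testable with the adjoint. Three questions remain. The degree of the polynomial in Theorem 1 is large, and we do not know the optimal one. The proof of Theorem 13 uses compactness and gives no explicit query bound. Theorem 3 leaves open the borderline rate $k(\eta)=\Theta(1/\eta)$ without the adjoint.

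## A Properties of Couplings

### A.1 Proof of Lemma 4

Let $\omega_1$ be the first marginal. Choose a function $0\preceq a\preceq I$ of $\omega_1$ with $a\omega_1a=\min(\omega_1,1/N)$. Conjugating $\omega$ by $a\otimes I$ removes trace at most $\gamma$. By the gentle measurement lemma, it moves $\omega$ by at most $2\sqrt\gamma$. It can only decrease the second marginal.

Trim the second marginal in the same way. The marginals now fall short of $I/N$ and $I/d$ by positive semidefinite matrices $x,y$ with a common trace $t\le3\gamma$. If $t>0$, add $x\otimes y/t$. ∎

### A.2 Proof of Lemma 5

We use the following case of [BBvH23, Theorem 2.8]. Let $H$ be a centered Hermitian Gaussian matrix with $\mathbb EH^2=I$, and let $v^2$ be the operator norm of the covariance matrix of its entries. For $y>0$, the number $\mathbb E\,\tau((iy-H)^{-1})$ is within $v^2/y^5$ of its value in the associated free model. Since $\mathbb EH^2=I$, every noncrossing pairing contributes $I$, so that model has the standard semicircle law. Therefore
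$$\big|\mathbb E\,\tau((iy-H)^{-1})\big|\le1+v^2/y^5.\tag{3}$$

For a unitary $U:\mathbb C^d\otimes\mathbb C^{N/d}\to\mathbb C^N$, we have $\mathcal E(U)/N=\sum_i\|K_i-U(A_i\otimes I)U^*\|_\tau^2$. Also, $\omega_{U/\sqrt N}$ is a coupling. This gives the first inequality.

For the second, fix Kraus families and a coupling $\omega=\sum_\ell\mathrm{vec}(S_\ell)\mathrm{vec}(S_\ell)^*$ that attain $\chi=\mathrm{cost}(\Phi,\Psi)$. With independent standard complex Gaussian vectors $g_\ell\in\mathbb C^{N/d}$, set
$$X=\sqrt d\sum_\ell S_\ell\otimes g_\ell^T,\qquad H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$
Then $\mathbb EXX^*=\mathbb EX^*X=I$ and $\mathbb E\,\mathcal E(X)=N\chi$. The covariance matrix of $H$ is a direct sum of copies of $d\omega$, $d\bar\omega$ and zero. Twirling the second factor by its $d^2$ Pauli operators gives
$$\omega\preceq d^2\cdot\frac I{Nd}.\tag{4}$$
So $v^2\le d^2/N$.

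Let $y=\max\{\chi^{1/3},(d^2/N)^{1/5}\}$. We have $2y^2/(y^2+x^2)\ge1$ for $|x|\le y$. So by (3), $X$ has at most $4yN$ singular values in $[0,y]$ in expectation.

Write $X=U|X|$ with $U$ unitary. Let $f(x)=\max\{-1,\min\{1,x/y\}\}$ and $Y=Uf(|X|)$. Then $\mathbb E\|U-Y\|_2^2\le4yN$, and $f(H)$ is obtained from $H$ by replacing $X$ with $Y$. Computing in an eigenbasis of $H$ gives $\|[C,f(H)]\|_2\le\|[C,H]\|_2/y$ for every matrix $C$. Sum the squares over $C=K_i\oplus(A_i\otimes I)$ and use (1). This yields $\mathcal E(Y)\le\mathcal E(X)/y^2$. Hence
$$B_*(\Phi,\Psi)\le\mathbb E\,\frac{\mathcal E(Y)^{1/2}+2\|U-Y\|_2}{\sqrt N}\le\frac{\sqrt\chi}y+4\sqrt y\le5\sqrt y.\qquad∎$$

### A.3 Proof of Lemma 6

Suppose the lemma fails. Then there are tuples $K^{(j)},K'^{(j)},A^{(j)}$ such that the $j$-moments of the first two differ by at most $1/j$, while
$$\mathrm{val}(K^{(j)},A^{(j)})>\mathrm{val}(K'^{(j)},A^{(j)})+\gamma.$$
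Let $h_j$ be the density, with respect to the normalized trace, of an optimal coupling for the left side. By (4), $0\preceq h_j\preceq d^2I$.

Pass to tracial ultraproducts $\mathcal M,\mathcal M'$ of the two sequences of matrix algebras, along a free ultrafilter. We obtain limits $K,K',A$ and $h\in\mathcal M\otimes M_d$. The tuples $K$ and $K'$ have equal moments, so $K_i\mapsto K_i'$ extends to a trace-preserving isomorphism of the von Neumann algebras they generate. Precede it by the trace-preserving conditional expectation onto the first of these algebras. This gives a unital, completely positive, trace-preserving map $E:\mathcal M\to\mathcal M'$ with $\tau(E(x)K_i')=\tau(xK_i)$ for all $x$.

The element $h'=(E\otimes\mathrm{id})(h)$ is positive, and both its normalized partial traces equal $I$. It has the same objective value against $K'$ as $h$ has against $K$. Lift $h'$ to a bounded sequence of positive matrices, and normalize these to states. Along the ultrafilter, their marginals approach the maximally mixed states in trace norm. Lemma 4 now gives $\lim\mathrm{val}(K'^{(j)},A^{(j)})\ge\lim\mathrm{val}(K^{(j)},A^{(j)})$, a contradiction. ∎

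## B Upper Bound on Testing and Learning

### B.1 Proof of Lemma 7

**Step 1.** Controlled-$e^{i\rho}$ can be implemented to diamond-norm error $\zeta$ from $O(1/\zeta)$ copies of $\rho$, in any dimension [LMR14, KLL+17]. Run phase estimation for $e^{i\rho}$ on a further copy of $\rho$, obtaining $\hat\lambda\in[0,1]$. Keep that copy with probability $(1-\theta/\hat\lambda)_+$, and otherwise replace it by the extra basis vector.

Ideal phase estimation preserves each eigenvector of $\rho$, and the keeping probability is $(1/\theta)$-Lipschitz in $\hat\lambda$. So precision $\zeta\theta$ and failure probability $\zeta$ give $\xi$ up to trace-norm error $O(\zeta)$. This costs $\mathrm{poly}(1/(\zeta\theta))$ copies. Choose $\zeta$ so that the total error over all copies used below is at most $0.01$.

**Step 2.** For every $b$ there is a channel that maps $\xi^{\otimes b}$ to $\mathbb E(\psi\psi^*)^{\otimes b}$ for every state $\xi$ of rank at most $m$. Here $\psi$ is a uniformly random purification of $\xi$ with register $\mathbb C^m$ ([TWZ25]; [PSTW25, Theorem 1.1]). Our $\xi$ has rank at most $m$. Condition on $\psi$. Its component in $\mathcal H_N\otimes\mathbb C^m$ has the form $\sum_aRe_a\otimes e_a$, with $RR^*=(\rho-\theta)_+$.

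**Step 3.** Let $x,y$ be Hermitian contractions on $\mathbb C^m$. Check whether each copy lies in $\mathcal H_N$, and record the outcome $0$ if it does not. On one copy, the observables $I\otimes x^T$ and $\Omega\Omega^*\otimes x^T$ then have means $\mathrm{Tr}(x\Gamma)$ and $\mathrm{Tr}(xR^*\Omega\Omega^*R)$.

On two copies, apply $\Phi$ to the first and measure $\mathrm{SWAP}\otimes x^T\otimes y^T$, where the swap exchanges the two $\mathcal H_N$ registers. The mean is $\mathrm{Tr}(yR^*\Phi(RxR^*)R)$.

As $x,y$ range over the standard Hermitian basis, these means determine the sketch. By Hoeffding's inequality, $\mathrm{poly}(m/\beta)$ repetitions give trace-norm error $\beta/2$ with probability $0.99$. Taking positive parts at most doubles the error. ∎

### B.2 An Entropy Bound

**Lemma 15.** *Let $\Psi$ be a unital $k$-qubit channel, let $0<s\le\frac12$, and let $\sigma=s\sum_{t\ge0}(1-s)^t\Psi^t(\Omega\Omega^*)$ on $\mathcal H_d$. Then $\sum_i\|[A_i,\sigma^{1/2}]\|_2^2\le3sk$.*

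*Proof.* We have $\sigma=s\Omega\Omega^*+(1-s)\Psi(\sigma)$. So the support of $\sigma$ contains $\Omega$ and is invariant under every $A_i$. On this support, let $e_a$ be an eigenbasis with eigenvalues $\lambda_a>0$. Put $p_{ab}=\sum_i|\langle e_b,A_ie_a\rangle|^2$, so that $\sum_bp_{ab}=1$. By (1) and the inequality $1-x\le-\ln x$,
$$\sum_i\|[A_i,\sigma^{1/2}]\|_2^2=2\sum_{a,b}p_{ab}\lambda_a\Big(1-\sqrt{\lambda_b/\lambda_a}\Big)\le\sum_{a,b}p_{ab}\lambda_a\ln\frac{\lambda_a}{\lambda_b}=\mathrm{Tr}\big[(\sigma-\Psi(\sigma))\ln\sigma\big].$$
The right side equals $\frac s{1-s}\mathrm{Tr}[(\Omega\Omega^*-\sigma)\ln\sigma]$. Since $\ln\sigma\preceq0$ and the entropy of $\sigma$ is at most $\ln d^2$, this is at most $2s\ln d^2\le3sk$. ∎

### B.3 Proof of Theorem 8

In step 1 we have $N\le\mathrm{poly}(d/\varepsilon)$, and the triangle inequality gives the claim. Assume the other case.

A copy of $\rho$ costs fewer than $1/s$ queries in expectation. Abort if the total exceeds $100$ times its mean, which happens with probability at most $0.01$. Lemma 7 then gives the query bound. Assume from now on that Sketch succeeds, with map $R$.

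**Meaning of the score.** Let $S=RZ$. Then $\langle SA_i,K_iS\rangle=\langle ZA_iZ^*,R^*K_iR\rangle$. By Uhlmann's theorem, the real part of the sum over $i$ has maximum $\|J^{1/2}Q^{1/2}\|_1$ over Kraus families $K$ of $\Phi$. So (1) gives
$$\mathrm{score}(\Psi,Z)=\min_K\mathcal E(S)+\|\mathrm{Tr}_2S^*S-I/d\|_1.$$
We have $\mathrm{Tr}\,Q\le d^2$. By Cauchy–Schwarz and Powers–Størmer, the estimated score is within $3\beta+2d\sqrt\beta\le\gamma$ of the true score, where $\beta=\theta/25$. This holds for all $\Psi$ and $Z$ at once.

**Second inclusion.** Let $\Psi\in\mathcal L$. Then some $S=RZ$ has score at most $9\gamma$. Since $SS^*\preceq\rho$ and $\Phi$ is unital,
$$\mathrm{Tr}_2SS^*\preceq\mathrm{Tr}_2\rho=I/N.$$
Also $\mathrm{Tr}\,SS^*\ge1-9\gamma$. Thus both marginals of $\omega_S$ are within $9\gamma$ of maximally mixed. Lemma 4 and (2) give $\mathrm{cost}(\Phi,\Psi)=O(\sqrt\gamma)$. For small $c_0$, Lemma 5 gives $B_*(\Phi,\Psi)<\varepsilon$.

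**First inclusion.** Let $\eta=\gamma^4/k$, and suppose $B(\Phi,\Theta)\le\eta$ for $\Theta=(\Psi\otimes\mathrm{id})^U$. The map $\iota(x)=U(x\otimes I)U^*$ is an isometry $\mathcal H_d\to\mathcal H_N$ with $\iota\Omega=\Omega$. Choose Kraus families with $\sum_i\|K_i-L_i\|_\tau^2\le\eta^2$, where $L_i=\iota(A_i)$. Note that $L_i\iota=\iota A_i$.

If a state $\xi$ has first marginal $I/N$, then $\sum_i\|(K_i-L_i)\xi^{1/2}\|_2^2\le\eta^2$. By Cauchy–Schwarz, $\|\Phi(\xi)-\Theta(\xi)\|_1\le2\eta$. This applies to each $\xi=\Theta^j(\Omega\Omega^*)$. Telescoping $\Phi^t-\Theta^t$ and averaging over $t$ gives
$$\|\rho-\iota\sigma\iota^*\|_1\le2\eta/s=2\gamma^2,$$
with $\sigma$ as in Lemma 15.

Put $S_0=\iota\sigma^{1/2}$ and $S=(\rho-\theta)_+^{1/2}\iota$. The polar decomposition of $R$ shows that $S=RZ$ for a contraction $Z$. We have $\|(\rho-\theta)_+^{1/2}-\rho^{1/2}\|\le\sqrt\theta$ and $\|\iota\|_2=d$. With Powers–Størmer, this gives
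$$\|S-S_0\|_2\le d\sqrt\theta+\sqrt2\,\gamma\le3\gamma.$$

Next, $K_iS_0-S_0A_i=(K_i-L_i)S_0+\iota[A_i,\sigma^{1/2}]$, and $S_0S_0^*$ has first marginal $I/N$. So Lemma 15 gives $\mathcal E(S_0)^{1/2}\le\eta+\sqrt{3sk}\le3\gamma$, and hence $\mathcal E(S)\le81\gamma^2$. Finally, $\mathrm{Tr}_2S_0^*S_0=I/d$ and $\|S^*S-S_0^*S_0\|_1\le6\gamma$. The score is therefore at most $81\gamma^2+6\gamma\le7\gamma$, and $\Psi\in\mathcal L$. ∎

## C Lower Bounds on Testing

### C.1 Proof of Lemma 9

For $j\le q$, let $G_j=\sum_ig_{ji}K_i$, with independent standard complex Gaussians $g_{ji}$. Then $t_\nu(\Phi)$ is the expectation of a product of normalized traces in which each $G_j$ and each $G_j^*$ occurs once. Apply Hölder's inequality and then the noncommutative Khintchine inequality [Pis03, §9.8], using $\sum_iK_i^*K_i=\sum_iK_iK_i^*=I$. This gives
$$|t_\nu(\Phi)|\le\mathbb E\,\tau(|G_1|^{2q})\le O(q)^q.$$

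Pad the algorithm to exactly $q$ queries. Both $\Phi$ and $\Phi^*$ depend linearly on $\sum_iK_i\otimes K_i^*$, so the acceptance probability is linear in the $q$-th tensor power of this matrix. Averaging over conjugates twirls that power by $U^{\otimes2q}$. By Schur–Weyl duality, the result is a linear function of its traces against permutations. This gives a real linear functional $\varphi$.

The real spans of the increasing sets $X_n=\{\mathbf t(\Phi):\Phi\text{ unital on }n\text{ qubits}\}$ stabilize at some $n_0$. Fix a basis of the final span inside $X_{n_0}$. For $n\ge n_0$, the functional $\varphi$ takes values in $[0,1]$ on this basis. Its norm on the span is therefore bounded in terms of $q$. Redefine it to vanish on the orthogonal complement. ∎

### C.2 Proof of Lemma 10

Let $\Theta$ be a hidden $k$-junta, and write $D=D(\Phi,\Theta)$. The Kraus operators of $\Theta$ lie in an algebra $\mathcal A=U(M_d\otimes I)U^*$. Let $E$ be the orthogonal projection of $\mathcal H_N$ onto $\mathcal A$, so that $(I-E)v(\Theta)=0$.

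As a vector, each $K_i$ equals $v(\Phi)z$ for some $z$ with $\|z\|_\tau\le6$. Hence
$$\|(I-E)K_i\|_\tau=\|(I-E)(v(\Phi)-v(\Theta))z\|_\tau\le6\sqrt2D.$$

Consider the $(N/d)^2$ orthonormal Hermitian unitaries $Y=U(I\otimes P)U^*$, where $P$ is a Pauli string. They commute with $\mathcal A$, so $\|[K_i,Y]\|_\tau\le12\sqrt2D$. Apply the expander inequality to each block of $Y$. It shows that $Y$ is within $2\cdot14\cdot12\sqrt2D<476D$ of the space of operators on the complementary tensor factor.

That space has dimension at most $(N/d)^2/4$, so the average squared distance of the $Y$'s from it is at least $3/4$. Thus $D>10^{-3}$. ∎

### C.3 Proof of Lemma 11

Assume $q^2/M$ is below a small constant. Let $\phi=(3M)^{-1/2}\sum_i\mathrm{vec}(T_i)\otimes e_i$, a unit vector in $\mathbb C^M\otimes\mathbb C^M\otimes\mathbb C^3$, and let $P=(\phi\phi^*)^{\otimes q}$. Let $\mathcal T$ be the $q$-fold Haar twirl on $(\mathbb C^M)^{\otimes q}$, and put $F=(\mathcal T\otimes\mathcal T\otimes\mathrm{id})(P)$.

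Each branch amplitude of an algorithm is linear in the Kraus operator applied at each query. So the average acceptance probability is $\mathrm{Tr}(QF)$ for some $Q\succeq0$ that depends only on the algorithm.

For $\nu\in S_q$, write $|\nu|=q-\mathrm{cyc}(\nu)$, and recall that $\sum_\nu x^{|\nu|}=\prod_{j<q}(1+jx)$. Define
$$\mathcal T_0(X)=M^{-q}\sum_\nu\mathrm{Tr}(X\nu^{-1})\,\nu,\qquad G=\sum_\nu M^{-|\nu|}\nu.$$
Then $\|G-I\|=O(q^2/M)$. We have $\mathcal T_0(X)=G\,\mathcal T(X)$, because the two sides agree on permutations and vanish on their orthogonal complement.

Let $\Pi$ project onto the subspace fixed by all $\mu\otimes\mu\otimes\mu$ with $\mu\in S_q$. Using $P=P(\mu\otimes\mu\otimes\mu)$, we obtain
$$(G\otimes G\otimes I)F=\frac{q!}{M^{2q}}\Big(\sum_\nu\nu\otimes I\otimes C_\nu\Big)\Pi,\qquad C_\nu=\mathrm{Tr}_{12}\big[P(\nu^{-1}\otimes I\otimes I)\big].$$

The matrix $C_\nu$ is a tensor product over the cycles of $\nu$. By orthonormality, a fixed point contributes $I/3$. A cycle of length $l\ge2$ contributes a $3^l\times3^l$ matrix whose entries are $(3M)^{-l}$ times traces of unitaries, so its norm is at most $M^{1-l}$. Hence $3^qC_{\mathrm{id}}=I$ and $3^q\|C_\nu\|\le(9/M)^{|\nu|}$.

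It follows that $F=z(I+E)\Pi$, where $z=q!/(3M^2)^q$ and $\|E\|=O(q^2/M)$. Since $F$ is Hermitian and $F=\Pi F$,
$$(1-\|E\|)\,z\Pi\preceq F\preceq(1+\|E\|)\,z\Pi.$$
The operator $z\Pi$ is the same in both cases. So the two acceptance probabilities agree up to a factor $1+O(q^2/M)$. ∎

### C.4 Proof of Lemma 12

Write $x_{[j]}$ for $x$ acting on cell $j$. Conjugate every cell by $U$. The Kraus operators become
$$K_i=C\otimes G\,(T_i)_{[0]}/\sqrt3,$$
where $C$ increments the clock, and $G$ applies $UU'$ to cell $0$ and then shifts the cells. Note that $G^*x_{[j]}G=x_{[j+1]}$ for $0\le j\le L-2$.

**No case.** For $j=1,2$ we have $(3K_0^*K_j)^2=(I_2\otimes W_j)_{[0]}$. The nonzero eigenvalues of the Choi state equal $1/3$. By the Leibniz rule for commutators, Lemma 10 applies.

**Yes case.** Write the clock value as $2\ell b+j$ with $0\le j<2\ell$, and let $C'$ increment $b$. Conjugate by $\sum_j|j\rangle\langle j|\otimes G^{-j}$. The block of $\sqrt3K_i$ that takes $j$ to $j+1\bmod2\ell$ becomes $(T_i)_{[j]}$. The only exception is the last block, which becomes $Y(T_i)_{[2\ell-1]}$ with $Y=C'\otimes G^{2\ell}$. We now spread $Y$ over all the steps.

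Let $Y_2$ swap cells $j$ and $j+2\ell$ for all $j<\ell$. Put $Y_1=YY_2$, so that $Y=Y_1Y_2$. Then $Y_2$ commutes with operators on cells $\ell,\dots,2\ell-1$. Since $Y^*x_{[j]}Y=x_{[j+2\ell]}$ for $j<\ell$, the unitary $Y_1$ commutes with operators on cells $0,\dots,\ell-1$.

Conjugate again, by $\sum_j|j\rangle\langle j|\otimes V_j$, where
$$V_j=Y_1^{(j-\ell)/\ell}\ \text{ for }j\le\ell,\qquad V_j=Y_2^{(j-\ell)/\ell}\ \text{ for }j\ge\ell,$$
with principal powers. Block $j$ becomes $Y_1^{1/\ell}(T_i)_{[j]}$ for $j<\ell$, and $Y_2^{1/\ell}(T_i)_{[j]}$ for $\ell\le j<2\ell$.

Both roots are within $\pi/\ell$ of $I$ in operator norm, so deleting them moves the channel by at most $\pi/\ell$. The resulting channel is unital. It acts only on the register $j$ and on one qubit in each of $2\ell$ cells, that is, on $\log_2(2\ell)+2\ell\le3\ell$ qubits. Idle qubits affect neither argument. ∎

### C.5 Proof of Theorem 2

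**Part (1).** We may assume $k$ is large. Lemma 9 gives uniformly bounded functionals $\varphi_n$ for the testers. Let $\varphi$ be a limit point. For any dimension $L$, let $\Psi_L$ have Kraus operators $W_1/\sqrt2$ and $W_2/\sqrt2$, with independent Haar unitaries $W_j\in U(L)$. Put $p(L)=\varphi(\mathbb E\,\mathbf t(\Psi_L))$.

Replacing $W_j$ by $(W_j\otimes I_{\lfloor N/L\rfloor})\oplus I$ gives $n$-qubit channels whose invariants converge to $\mathbf t(\Psi_L)$. Hence $0\le p(L)\le1$ for all $L$. The testers accept hidden $k$-juntas, so $p(d)\ge0.9$. The nonzero eigenvalues of $v(\Psi_{2d})$ are $(1\pm|\tau(W_1^*W_2)|)/2$, so Lemma 10 applies to $\Psi_{2d}\otimes\mathrm{id}$ with probability $1-o(1)$. Thus $p(2d)\le0.2$.

Let $x=1/L$ with $L\ge q$. By the Weingarten formula [CS06], each $\mathbb E\,t_\nu(\Psi_L)$ is a fixed linear combination of terms $x^b/\prod_{l=1}^q(1+c_lx)$, with integers $b\le3q$ and $|c_l|<q$. The $c_l$ are the contents of two Young diagrams of total size $q$. Put
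$$g(x)=\prod_{j=1}^q(1-j^2x^2)^q.$$
Then $p(L)g(x)=f(x)$ for a Laurent polynomial $f$ of degree at most $5q^2$. Since $|f(1/L)|\le1$ for all $L\ge q$, it is a polynomial.

Let $L_0=50q^4$. On $[0,1/L_0]$, Markov's inequality gives $\max|f'|\le L_0^2\max|f|$. Every point of this interval is within $1/(2L_0^2)$ of some $1/L$ with $L\ge L_0$. So $\max|f|\le1+\frac12\max|f|$, and hence $\max|f'|\le2L_0^2$.

If $d\ge10L_0^2$, then $|f(1/d)-f(1/(2d))|\le0.1$. But $f(1/d)\ge0.9(1-q^4/d^2)>0.8$ and $f(1/(2d))\le0.2$. Therefore $d=O(q^8)$.

**Part (2).** Let $M=N/2$. Consider the channel that measures a flag qubit and, on outcome $1$, applies $\Lambda$ and resets the flag. It costs one query to $\Lambda$. After conjugation by $|0\rangle\langle0|\otimes U'^*+|1\rangle\langle1|\otimes U$, its Kraus operators are
$$|0\rangle\langle0|\otimes I\qquad\text{and}\qquad K_i=|0\rangle\langle1|\otimes T_i/\sqrt3\quad(i=0,1,2).$$
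In the yes case this is a $2$-junta. In the no case, the nonzero Choi eigenvalues are $\frac12,\frac16,\frac16,\frac16$, and $I_4\otimes W_j=9(K_0^*K_j+K_jK_0^*)^2$. The Leibniz rule gives the hypothesis of Lemma 10 with constant $8\sqrt3<14$. The expander has dimension $N/4$, so the channel is far for $k\le n-3$. Lemma 11 gives the bound.

**Part (3).** Let $\ell$ be the largest power of two with $3\ell\le k$, so that $\pi/\ell<20/k$. Take $L=4\ell$ and $M=2^{\lfloor(n-\log_2L)/L\rfloor}$, and pad $\Theta_{L,M}$ to $n$ qubits. For large $k$ and $n\ge2k^2$ we have $M\ge2^{k+2}$. By Lemmas 11 and 12, the task takes $\Omega(\sqrt M)=2^{\Omega(n/k)}$ queries. ∎

## D Tolerant Learning with the Adjoint, Proof of Theorem 13

If $5(d^2/N)^{1/10}\ge\varepsilon$, use step 1 of Algorithm 2. Otherwise put $\eta=(\varepsilon/7)^3$ and $r=d^2$. Take $T,\delta$ from Lemma 6 with $\gamma=\eta^2/2$.

Call $(K_1,\dots,K_r)$ a *segment* if it begins some Kraus family of $\Phi$. Every $k$-qubit channel $\Psi$ has a Kraus family $A$ of length $r$. Mixing both families by the same unitary preserves $\sum_iK_i\otimes\bar A_i$, so
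$$\mathrm{cost}(\Phi,\Psi)=2-2\max_{\text{segments }K}\mathrm{val}(K,A).\tag{5}$$
Let $\mathcal S$ be the set of $T$-moment vectors of segments, with the maximum norm.

**Estimating $\mathcal S$.** Let $\Xi=(\mathrm{id}+\Phi+\Phi^*)/3$. Run Sketch on $\rho=\Xi^T(\Omega\Omega^*)$, with $\theta,\beta$ chosen below. Put $\tilde R=R(\Gamma+\theta)^{-1/2}$ and $P=\tilde R\tilde R^*$. On the $\lambda$-eigenspace of $\rho$, the operator $I-P$ equals $\min\{1,\theta/\lambda\}$. So $(I-P)\rho(I-P)\preceq\theta I$.

For every segment $K$ and every word $w$ of length at most $T$, the vector $z=w(K)\Omega$ satisfies $zz^*\preceq3^T\rho$. Hence $\|(I-P)z\|^2\le3^T\theta$.

Let $\tilde K_i=\tilde R^*K_i\tilde R$ and $u=\tilde R^*\Omega$. The number $\langle u,w(\tilde K)u\rangle$ is obtained from $\tau(w(K))=\langle\Omega,w(K)\Omega\rangle$ by inserting at most $T+1$ copies of $P$. All factors are contractions. Removing the copies of $P$ from right to left gives
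$$\big|\langle u,w(\tilde K)u\rangle-\tau(w(K))\big|\le(T+1)\sqrt{3^T\theta}.$$
Choose $\theta$ to make this at most $\delta/4$.

Segments are exactly the tuples obtained from one fixed Kraus family by a contractive coefficient matrix. So, as $K$ ranges over segments, the matrix with columns $\mathrm{vec}(R^*K_iR)$ ranges over $\{J^{1/2}a:a\in\mathbb C^{m^2\times r},\ \|a\|\le1\}$. The set of vectors $(\langle u,w(\tilde K)u\rangle)_w$ is therefore a function of the sketch. This function is uniformly continuous in Hausdorff distance on bounded positive semidefinite sketches, with a modulus depending only on $\theta,r,T$. For small enough $\beta$, we obtain a set $\hat{\mathcal S}$ within Hausdorff distance $\delta/2$ of $\mathcal S$.

**The list.** Estimate (5) by taking the supremum over all $r$-tuples of contractions, of any size, whose $T$-moments are within $\delta/2$ of $\hat{\mathcal S}$. Every segment qualifies, and every qualifying tuple has moments within $\delta$ of those of a segment. By Lemma 6, the estimate is within $\eta^2$ of $\mathrm{cost}(\Phi,\Psi)$, for all $\Psi$ at once.

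Let $\mathcal L$ consist of the unital $\Psi$ with estimated cost at most $2\eta^2$. By Lemma 5, it contains every unital $\Psi$ with $B_*(\Phi,\Psi)\le\eta$. Its members have cost at most $3\eta^2$, and $5(3\eta^2)^{1/6}<\varepsilon$, so they satisfy $B_*(\Phi,\Psi)<\varepsilon$. All parameters depend only on $k$ and $\varepsilon$. ∎
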